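# The Memory Cost of Few-Pass PCA on Sparse Rows

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashed PCA saves memory on sparse data by returning only the map from an example to its $k$ scores. We ask how much more any method can save. Suppose each row has at most $s$ nonzeros, where $2\le s\le k/\epsilon$ and $\epsilon$ is the relative reconstruction error. We prove that an algorithm making $P\le c\,\epsilon^{-1/8}$ passes over rows in worst-case order needs $\Omega(M/P^{12})$ bits, where
$$M=\min\{sk/\epsilon^2,\ s^{2/3}(k/\epsilon)^{4/3}\},$$
even if its map may be nonlinear. For bounded integer data with optimal residual at least one, two passes and $\tilde O(M)$ bits of state suffice and also give the loadings. For $s\le 2k$ and small $\epsilon$, we determine up to logarithmic factors how many bits it takes merely to store an answer. This can be polynomially smaller than $M$.

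## 1 Introduction

PCA compresses $n$ examples with $p$ features into $k$ scores each. Randomized SVD [2] does this in two passes with $O(pk)$ memory, which is prohibitive when $p$ is in the hundreds of millions. Karampatziakis and Mineiro [1] observed that a learner usually needs only the *mapping* from examples to scores. Their algorithm, HPCA, hashes the features into $d$ buckets and uses $O(dk)$ memory. Projecting to $d$ of order $k/\epsilon^2$ can preserve the PCA objective to relative error $\epsilon$ [3], which makes $dk$ of order $k^2/\epsilon^2$.

Hashing is recommended in [1] for sparse data, and the experiment there has $k=40$ and about 37 nonzeros per row. Yet the memory bound does not improve with sparsity. In fact, their guarantee requires $\|x\|_\infty/\|x\|_2$ to be small, while a row with $s$ nonzeros has ratio at least $s^{-1/2}$.

How far can the memory be reduced on such data? A method may exploit sparsity, give up the loadings, use a nonlinear map, and read the data more than twice. We bound the effect of all four together. For $2\le s\le k/\epsilon$ and small $\epsilon$, the answer is $M$, up to logarithmic factors, for every number of passes from two to polylogarithmic in $k/\epsilon$, provided that number is at most $c\,\epsilon^{-1/8}$. Within this range, neither extra passes nor giving up the loadings saves more than logarithmic factors.

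The size of the output does not explain this bound. For $2\le s\le 2k$ and small $\epsilon$, the shortest description of an accurate map has worst-case length
$$B=\min\{sk/\epsilon^2,\ k^{3/2}s^{1/2}/\epsilon\},$$
again up to logarithmic factors. For one component of data with two nonzeros per row, $B$ is of order $1/\epsilon$ and $M$ is of order $\epsilon^{-4/3}$. Finding the answer in about the space it occupies then takes $\epsilon^{-\Omega(1)}$ passes.

### 1.1 Relation to Prior Work

Frequent Directions computes accurate loadings in one pass with $O(pk/\epsilon)$ words, and $\Omega(pk/\epsilon)$ bits are necessary [4]. Taking $p=s$ gives $\Omega(sk/\epsilon)$ for sparse rows, but only for one pass and only for loadings. The restriction to one pass matters, since a second pass reduces the dense bound to $O(pk)+\mathrm{poly}(k/\epsilon)$ [5]. The lower bounds of Price and Xun [10] also concern one pass. Those of Simchowitz et al. [11] allow many rounds but restrict the algorithm to matrix-vector products.

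The best published upper bound we know for sparse rows comes from ridge leverage score sampling. It keeps $\tilde O(k/\epsilon^2)$ rows [6, 7, 8], and hence $\tilde O(sk/\epsilon^2)$ bits. Wang et al. [9] recently reduced the logarithmic overheads of such streaming coresets. Our bounds show that sampling is nearly optimal when $s\le k\epsilon^2$ and can be improved when $s$ is much larger.

Our hard instance places a product of rotations in an extreme eigenvector, an idea taken from the Feynman–Kitaev clock construction [12]. Its analysis follows the round-by-round pattern of pointer chasing lower bounds [13]. What we add is a realization of the clock by sparse rows, and an inequality (Lemma 3) in which each random rotation costs only an additive amount of information. The matching algorithm uses the online sampler of Cohen, Musco and Pachocki [7], followed by a correction pass.

## 2 The Construction

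Let $X\in\mathbb Z^{n\times p}$ have at most $s$ nonzeros per row, each of magnitude at most $\Delta$. Let $C=X^\top X$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and put $\tau=\sum_{i>k}\lambda_i$. We assume $\tau\ge1$ throughout, and our hard instances satisfy this.

A map $F:\mathbb Z^p\to\mathbb R^k$, applied to each row, gives a score matrix $F(X)$. The map is *$\epsilon$-accurate* if
$$\min_H\|X-F(X)H\|_F^2\le(1+\epsilon)\tau .$$
Orthonormal loadings $V\in\mathbb R^{p\times k}$ are $\epsilon$-accurate if $\|X-XVV^\top\|_F^2\le(1+\epsilon)\tau$. They give the $\epsilon$-accurate map $x\mapsto V^\top x$.

A $P$-pass algorithm reads the rows $P$ times in a fixed, worst-case order and keeps $S$ bits between consecutive rows. Other computation is free, as is access to a random string. The final state and the random string determine the output. The notation $\tilde O$ hides powers of $\mathcal L=\ln(2np\Delta k/\epsilon)$. Information is measured in nats, and $h$ denotes differential entropy.

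**Chains.** Fix integers $L\ge1$, $1\le\kappa\le k$ and $m\ge128\kappa$. A chain has a layer $0$ with $\kappa$ features and layers $1,\dots,L$ with $m$ features each. Let $W_1$ be a uniformly random $m\times\kappa$ matrix with orthonormal columns. Let $W_2,\dots,W_L$ be independent Haar orthogonal $m\times m$ matrices.

Split each of the layers $0,\dots,L-1$ into $g$ groups of at most $s-1$ features, allowing empty groups, and put $\rho=g^{-1/2}$. For each feature $i$ of layer $j\ge1$ and each group $G$ of layer $j-1$, include the $s$-sparse row
$$\rho\,e_i+\sum_{i'\in G}(W_j)_{ii'}\,e_{i'} .$$
Since $g\rho^2=1$ and $W_j^\top W_j=I$, the outer products of these rows sum to the identity on layers $j$ and $j-1$, with $\rho W_j$ between them.

Next add *public* rows, which do not depend on the $W_j$:

- $e_i$ for every feature;
- a second $e_i$ for every feature of layers $0$ and $L$;
- $\sqrt\rho\,e_i$ for every feature of layer $0$.

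The chain now has covariance $3I+\rho A$. Here $A$ is block tridiagonal, with $A_{j,j-1}=W_j$, $A_{00}=I$, and all other diagonal blocks zero.

The instance $X_0$ consists of $b=\lfloor k/\kappa\rfloor$ independent chains on disjoint features. We index them by a superscript $\beta$ when needed. Put $k'=b\kappa\ge k/2$, and add $k-k'$ further features, each with public rows $e_i$ and $2e_i$. The algorithm receives $X$, obtained by rounding $KX_0$ to integers, where $K=\lceil10\sqrt{ns}/\epsilon\rceil$. Thus $\|X/K-X_0\|_F\le\epsilon/10$. (Following each row by its negative would center the data and change only constants.)

**Spectrum.** Put $V_0=I_\kappa$ and $V_j=W_j\cdots W_1$. On vectors of the form $(z_jV_ju)_{j=0}^L$, the matrix $A$ acts on $z$ as the adjacency matrix of a path on $L+1$ vertices with a loop at vertex $0$. This matrix has eigenvalues $2\cos\frac{(2i-1)\pi}{2L+3}$, and its top unit eigenvector is
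$$\phi_j=\frac{2}{\sqrt{2L+3}}\cos\frac{(j+1/2)\pi}{2L+3}.$$
On the orthogonal complement, $A$ acts as $m-\kappa$ paths on $L$ vertices, each with top eigenvalue $2\cos\frac{\pi}{L+1}$.

All eigenvalues of $X_0^\top X_0$ therefore lie in $[1,5]$, and its residual $\tau_0$ satisfies $bLm\le\tau_0\le5bLm$. The gap after its $k$-th eigenvalue is at least
$$2\rho\Big(\cos\frac{\pi}{2L+3}-\cos\frac{\pi}{L+1}\Big)\ge\frac{3\rho}{(L+1)^2}=:\gamma .$$
The top $k$ eigenspace is spanned by the extra features and by the columns of $(\phi_jV_j^\beta)_{j=0}^L$ for all $\beta$. Let $\Pi$ be the rank-$k'$ projector onto the span of these columns.

### 2.1 Analysis

An accurate map must reveal $V_j$ for most layers $j$. If the rows of $W_L$ arrive first and those of $W_1$ last, a pass can easily advance the product by one layer. Advancing further requires remembering much of a rotation before knowing which directions will be fed to it. This gives our main result.

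**Theorem 1 (Few Passes).** *There is an absolute constant $c>0$ with the following property. Let $k,P\ge1$, $0<\epsilon\le cP^{-8}$ and $2\le s\le k/\epsilon$. For some $n,p,\Delta$ polynomial in $k/\epsilon$, every $P$-pass algorithm that returns an $\epsilon$-accurate map with probability at least $2/3$ on each input has $S\ge cM/P^{12}$.*

The same construction with $L=1$ gives the cost of storing the answer.

**Theorem 2 (Size of the Answer).** *Let $2\le s\le2k$ and $0<\epsilon\le c$. For some $n,p,\Delta$ polynomial in $k/\epsilon$, any encoding that assigns to each input $S$ bits determining an $\epsilon$-accurate map has $S\ge cB$. Conversely, for all $n,p,\Delta$, $\epsilon$-accurate loadings can be encoded in $\tilde O(B)$ bits.*

The proofs use three lemmas. The first turns any accurate map into an estimate of $\Pi$.

**Lemma 1.** *Suppose that*
$$1000\,L^3\epsilon\, m\le\rho\kappa. \tag{1}$$
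*Then an $\epsilon$-accurate map $F$ for $X$ determines, without further access to the data, a projector $\hat\Pi$ of rank at most $k$ with $\operatorname{tr}(\hat\Pi\Pi)\ge0.9k'$.*

*Proof.* Let $\mathcal U$ be the column space of $F(X)$. The square root of the residual of $\mathcal U$ is $1$-Lipschitz in the data under the Frobenius norm, and so is the square root of the optimal residual. Hence the residual of $\mathcal U$ on $X_0$ is at most
$$\big(\sqrt{1+\epsilon}\,(\sqrt{\tau_0}+\epsilon/10)+\epsilon/10\big)^2\le(1+2\epsilon)\tau_0 .$$

In this proof, let $\lambda_i,u_i,v_i$ be the squared singular values and the singular vectors of $X_0$. Let $w_i$ be the squared length of the projection of $u_i$ onto $\mathcal U$. Since $\sum_iw_i\le k$,
$$2\epsilon\tau_0\ge\sum_{i\le k}\lambda_i-\sum_i\lambda_iw_i\ge\gamma\sum_{i\le k}(1-w_i).$$

Now restrict all vectors to the $p$ coordinates belonging to one copy each of the public rows $e_1,\dots,e_p$. This sends $u_i$ to $v_i/\sqrt{\lambda_i}$. It sends $\mathcal U$ to the column space $\mathcal V$ of the matrix with rows $F(Ke_1),\dots,F(Ke_p)$, which depends only on $F$. Restriction does not increase distances, so
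$$\sum_{i\le k}\operatorname{dist}(v_i,\mathcal V)^2\le\frac{10\epsilon\tau_0}{\gamma}\le\frac{200\,\epsilon bL^3m}{3\rho}\le\frac{k'}{10}.$$
Take $\hat\Pi$ to be the projector onto $\mathcal V$. ∎

To measure what an algorithm knows about $V_j$, we use a noisy Gaussian version of it. In each chain, let $R=(\Gamma^\top\Gamma)^{1/2}$ for an independent standard Gaussian $m\times\kappa$ matrix $\Gamma$. Put $\sigma^2=1/(2L)$ and $a=\sqrt{1-\sigma^2}$, and define
$$Y_1=W_1R,\qquad Y_{j+1}=aW_{j+1}Y_j+\sigma Z_{j+1},$$
where the $Z_j$ are independent standard Gaussian matrices. Each $Y_j$ is a standard Gaussian $m\times\kappa$ matrix. These variables appear only in the analysis.

**Lemma 2.** *Let $T$ be a finite-valued function of the matrices $W_j^\beta$. Let $\hat\Pi$ be a projector of rank at most $k$ determined by $T$, and put $I_j=\sum_\beta I(Y_j^\beta;T)$. Then*
$$\mathbb E\operatorname{tr}(\hat\Pi\Pi)\le\phi_0^2k'+\sum_{j=1}^L\phi_j^2\min\Big\{k',\ \frac{k'}4+\frac{8I_j}{m}\Big\}.$$

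*Proof.* Write $\|\cdot\|_{(k)}$ for the sum of the $k$ largest singular values. Put $Q_j^\beta=\mathbb E[V_j^\beta V_j^{\beta\top}\mid T]$, which has trace $\kappa$. The diagonal block of $\mathbb E[\Pi\mid T]$ on layer $j$ is $\phi_j^2\bigoplus_\beta Q_j^\beta$.

Factor $\mathbb E[\Pi\mid T]=JJ^\top$, with one row block $J_j$ per layer. Its nonzero eigenvalues are those of $\sum_jJ_j^\top J_j$. The triangle inequality gives
$$\mathbb E[\operatorname{tr}(\hat\Pi\Pi)\mid T]\le\big\|\mathbb E[\Pi\mid T]\big\|_{(k)}\le\sum_j\phi_j^2\Big\|\bigoplus_\beta Q_j^\beta\Big\|_{(k)} .$$
Each norm on the right is at most $k'$. It is also at most $k/8+\sum_\beta H_j^\beta$, where $H_j^\beta$ is the sum of the eigenvalues of $Q_j^\beta$ that are at least $1/8$. Since $k/8\le k'/4$, it suffices to prove $\mathbb EH_j\le8I(Y_j;T)/m$ for one chain and $j\ge1$.

Unrolling the recursion gives $Y_j=\sqrt\alpha\,V_jR+\sqrt{1-\alpha}\,Z$ with $\alpha=a^{2(j-1)}\ge1/2$. Here $Z$ is standard Gaussian, and $R$, $Z$ and the collection of $W$'s are independent. As $\mathbb ER^2=mI$,
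$$\Xi:=\tfrac1\kappa\,\mathbb E[Y_jY_j^\top\mid T]=\tfrac{\alpha m}{\kappa}Q_j+(1-\alpha)I,\qquad\operatorname{tr}\Xi=m .$$
Gaussians maximize entropy for given second moments. Writing $\xi_i$ for the eigenvalues of $\Xi$, we get
$$I(Y_j;T)\ge-\frac\kappa2\,\mathbb E\ln\det\Xi=\frac\kappa2\,\mathbb E\sum_i(\xi_i-1-\ln\xi_i).$$
Every summand is nonnegative. An eigenvalue $x\ge1/8$ of $Q_j$ gives $\xi\ge mx/(2\kappa)\ge8$, and then $\xi-1-\ln\xi\ge\xi/2\ge mx/(4\kappa)$. Thus $I(Y_j;T)\ge(m/8)\,\mathbb EH_j$. ∎

The next lemma is the main step. If little is known about $Y$ when a summary of $W$ is formed, then revealing $Y$ afterwards says little about a noisy copy of $WY$.

**Lemma 3.** *Let $W$ be Haar orthogonal, let $Y$ be a standard Gaussian $m\times\kappa$ matrix, and let $T$ be finite-valued. Suppose $W$ and $Y$ are independent, and also conditionally independent given $T$. Let $Y'=aWY+\sigma Z$ with fresh standard Gaussian noise $Z$. For every integer $N\ge1$ with $q=N\kappa\le m$,*
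$$I(Y';T,Y)\le I(Y;T)+\frac{I(W;T)}{N}+\frac{q\kappa}{2}\ln\Big(1+\frac{m}{q\sigma^2}\Big).$$

*Proof.* Given $T$, draw $N$ independent copies of $Y$, independently of $W$. Place them side by side in an $m\times q$ matrix $\mathbf Y$. With fresh noise $\mathbf Z$ and a fresh Haar matrix $W^\circ$, set
$$\mathbf Y'=aW\mathbf Y+\sigma\mathbf Z,\qquad\mathbf Y^\circ=aW^\circ\mathbf Y+\sigma\mathbf Z .$$
Each copy has the same joint law with $(T,W)$ as $Y$ does. Subadditivity of entropy therefore gives
$$N\,h(Y'\mid T,Y)\ge h(\mathbf Y'\mid T,\mathbf Y). \tag{2}$$

Let $f_y$ be the density of $aW^\circ y+\sigma\mathbf Z$. It is invariant under left multiplication by orthogonal matrices. Hence $-\mathbb E\ln f_y(awy+\sigma\mathbf Z)$ is the same for every orthogonal $w$, and averaging over Haar $w$ shows that it equals $h(f_y)$.

Consequently, given $T=t$ and $\mathbf Y=y$, the entropy of $\mathbf Y'$ is $h(f_y)$ minus the relative entropy of its law with respect to $f_y$. By data processing, this relative entropy is at most that of the law of $W$ given $T=t$ with respect to Haar measure. Averaging over $t$ and $y$,
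$$h(\mathbf Y'\mid T,\mathbf Y)\ge h(\mathbf Y^\circ\mid\mathbf Y)-I(W;T)=h(\mathbf Y^\circ)-I(\mathbf Y^\circ;\mathbf Y)-I(W;T). \tag{3}$$

Let $h_0$ be the entropy of a standard Gaussian $m\times\kappa$ matrix. Since $aY+\sigma Z$ is such a matrix,
$$h(\mathbf Y^\circ)\ge h(\mathbf Y^\circ\mid W^\circ,T)=N\,h(aY+\sigma Z\mid T)\ge N\big(h_0-I(Y;T)\big). \tag{4}$$

Finally, write $\mathbf Y=OD$, where $O$ has orthonormal columns and $D$ is $q\times q$. The frame $U=W^\circ O$ is uniform and independent of $\mathbf Y$. Given $U$, the matrix $\mathbf Y^\circ=aUD+\sigma\mathbf Z$ consists of $q^2$ noisy observations of the entries of $aD$, together with independent noise. Since $\mathbb E\|D\|_F^2=mq$, the Gaussian channel capacity bound [15] gives
$$I(\mathbf Y^\circ;\mathbf Y)\le I(\mathbf Y^\circ;\mathbf Y\mid U)\le\frac{q^2}2\ln\Big(1+\frac m{q\sigma^2}\Big). \tag{5}$$

Because $W$ and $Y$ are independent, $Y'$ is standard Gaussian. So $I(Y';T,Y)=h_0-h(Y'\mid T,Y)$, and (2)–(5) give the claim. ∎

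**Proof of Theorem 1.** *Parameters.* Put $L=20(P+1)$ and $\theta=1/(20L^2)$. For a small absolute constant $c_1$, take
$$m=\Big\lfloor c_1\min\Big\{\frac{s}{\epsilon^2L^{10}},\ \frac{(sk^2/\epsilon^2)^{1/3}}{L^3}\Big\}\Big\rfloor,\qquad\kappa=\min\{k,\lfloor\theta m\rfloor\},\qquad g=\Big\lceil\frac m{s-1}\Big\rceil .$$
If $c$ is small enough relative to $c_1$, then $\epsilon\le cP^{-8}$ ensures $\theta m\ge1$.

We have $\rho\ge\frac12\min\{1,\sqrt{s/m}\}$ and $m/\kappa\le\max\{m/k,40L^2\}$. So (1) follows from four inequalities:
$$2000L^3\epsilon\,\frac mk\le1,\qquad2000L^3\epsilon\,\frac mk\le\sqrt{\frac sm},\qquad80000L^5\epsilon\le1,\qquad80000L^5\epsilon\le\sqrt{\frac sm}.$$
The first two follow from the second term in the definition of $m$, using $s\le k/\epsilon$ for the first. The third follows from the bound on $\epsilon$. The fourth follows from the first term in the definition of $m$. The resulting $n,p,\Delta$ are polynomial in $k/\epsilon$.

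*The transcript.* Fix the random string so that the algorithm succeeds with probability at least $2/3$ on our random instance. Present the public rows first. Then present the rows generated by all the $W_L^\beta$, then by all the $W_{L-1}^\beta$, and so on down to the $W_1^\beta$.

Regard the matrices $(W_j^\beta)_\beta$ as the input of player $j$. In each pass the players speak in the order $L,\dots,1$, and each announces the memory state after its rows. The transcript $T$ has $PLS$ bits and determines the output. Each message depends only on the speaker's input and earlier messages. Hence the players' inputs remain independent given any prefix of $T$.

For $j\le P$, let $T_j$ be the prefix ending just before player $j$ speaks in pass $j$. For $j>P$, let $T_j=T$. Player $j+1$ does not speak between the ends of $T_j$ and $T_{j+1}$. Thus $T_{j+1}$ is a function of $T_j$ and the other players' inputs. Given $T_j$, the matrix $W_{j+1}^\beta$ is independent of those inputs and $Y_j^\beta$ jointly. Therefore
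$$I(Y_{j+1}^\beta;T_{j+1})\le I(Y_{j+1}^\beta;T_j,Y_j^\beta),$$
and Lemma 3 applies to the right side. Also $I(Y_1^\beta;T_1)=0$, since player $1$ has not yet spoken.

*Counting.* Take $N=\lfloor\theta m/\kappa\rfloor$, so that $\theta m/2\le q\le\theta m$. The matrices $W_j^\beta$ are independent, so $\sum_{j,\beta}I(W_j^\beta;T)\le PLS$. Iterating Lemma 3 and summing over the chains gives, for every $j>P$,
$$I_j\le\frac{PLS}{N}+k'm\,\frac{L\theta}{2}\ln\Big(1+\frac{4L}{\theta}\Big)\le\frac{PLS}{N}+\frac{k'm}{64},$$
where the last step uses $L\ge40$.

Suppose $PLS/N\le k'm/64$. Then $I_j\le k'm/32$ for all $j>P$. Since $\sum_{j\le P}\phi_j^2\le4(P+1)/(2L+3)\le0.1$, Lemma 2 gives $\mathbb E\operatorname{tr}(\hat\Pi\Pi)\le0.55k'$. But Lemma 1 gives $\mathbb E\operatorname{tr}(\hat\Pi\Pi)\ge\frac23\cdot0.9k'=0.6k'$, a contradiction.

Hence
$$PLS>\frac{Nk'm}{64}\ge\frac{\theta bm^2}{128}\ge\frac1{128}\max\{\theta m^2,\ mk/2\}.$$
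If the first term in the definition of $m$ is the smaller, this gives $S=\Omega(sk/(\epsilon^2L^{12}))$. Otherwise it gives $S=\Omega((sk^2/\epsilon^2)^{2/3}/L^{10})$. Both bounds are $\Omega(M/P^{12})$. ∎

**Proof of the lower bound in Theorem 2.** Take $L=1$ and, for a small absolute constant $c_2$,
$$\kappa=\min\{k,\lfloor c_2s/\epsilon^2\rfloor\},\qquad g=\lceil\kappa/(s-1)\rceil,\qquad m=\lfloor\rho\kappa/(1000\epsilon)\rfloor .$$
Only layer $0$ is split into groups, so this $g$ is large enough. We have $\rho\ge\frac12\min\{1,\sqrt{s/\kappa}\}$. For small $c_2$ and $c$, this ensures $m\ge128\kappa$, and (1) holds by the choice of $m$.

Let $T$ be the encoding. The $Y_1^\beta$ are independent, so $I_1\le S$. Here $\phi_0^2<0.73$ and $\phi_1^2<0.28$, and Lemmas 1 and 2 give
$$0.9k'\le0.73k'+0.28\,(k'/4+8S/m).$$
Thus $S=\Omega(mk)=\Omega(k\min\{\kappa,\sqrt{s\kappa}\}/\epsilon)$. If $\kappa=k$, this is $\Omega(k^{3/2}s^{1/2}/\epsilon)$, because $s\le2k$. Otherwise it is $\Omega(sk/\epsilon^2)$. ∎

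## 3 The Algorithm

A small row sample is accurate enough in directions of low variance. The directions of high variance are few, so a second pass can measure their covariance directly. An integer parameter $r$ sets the boundary between the two kinds of direction.

Let $\epsilon\le1/4$ and $2k\le r\le k/(2\epsilon)$. Put $\eta=\epsilon r/k\le1/2$ and $\mu=\tau/r$, so that $\eta\mu=\epsilon\tau/k$.

> **Algorithm 1: Sample, then correct**
>
> 1. In the first pass, use Lemma 4 to keep a weighted row sample with covariance $\hat C$.
> 2. Let $Q$ hold the top $\min\{r,p\}$ eigenvectors of $\hat C$, and put $\Pi_Q=QQ^\top$. These are determined by the sample and need not be stored.
> 3. In the second pass, accumulate a symmetric matrix $\hat A$ with $\|\hat A-Q^\top CQ\|\le\epsilon/k$, using $r^2$ counters of $O(\mathcal L)$ bits.
> 4. Return the top $k$ eigenvectors of $\tilde C=Q\hat AQ^\top+(I-\Pi_Q)\hat C(I-\Pi_Q)$, each chosen in the range or the kernel of $\Pi_Q$.

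The loadings are represented implicitly by the sample and $\hat A$.

### 3.1 Analysis

The sample takes $\tilde O(sk^2/(\epsilon^2r))$ bits and the correction takes $\tilde O(r^2)$. Balancing them explains the exponents in $M$.

**Theorem 3 (Two Passes).** *For $0<\epsilon\le1$ and $s\le k/\epsilon$, there is an algorithm with at most two passes and $\tilde O(M)$ bits of state that returns $\epsilon$-accurate loadings with probability at least $2/3$.*

We first record the sampling guarantee. The argument is that of [7], with the sample size bounded in terms of $r$ instead of $p$, as in [8].

**Lemma 4.** *One pass and $\tilde O(sr/\eta^2)$ bits produce, with probability at least $0.8$, a weighted row sample satisfying $\pm(\hat C-C)\preceq\eta(C+\mu I)$.*

*Proof.* Run the following for every power of two $\nu\in[1/(2r),ns\Delta^2]$, with $\Lambda$ a large constant times $\mathcal L/\eta^2$. Let $\hat C_{t-1}$ be the covariance of the sample before row $x_t$, and put $\ell_t=x_t^\top(\hat C_{t-1}+\nu I)^{-1}x_t$. Round $\min\{1,\max\{\Lambda\ell_t,1/n\}\}$ up to a power of two $\pi_t$. With probability $\pi_t$, keep $x_t$ with weight $w_t=1/\pi_t$. Otherwise set $w_t=0$.

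*Accuracy.* Put $u_t=(C+\nu I)^{-1/2}x_t$, and stop the martingale $\sum_t(w_t-1)u_tu_t^\top$ when its norm first reaches $\eta$. Until then $\hat C_{t-1}+\nu I\preceq2(C+\nu I)$, so $\|u_t\|^2\le2\ell_t$. Increments with $\pi_t=1$ vanish, and the others have norm at most $\|u_t\|^2/\pi_t\le2/\Lambda$. The predictable quadratic variation is at most $(2/\Lambda)\sum_tu_tu_t^\top\preceq(2/\Lambda)I$.

The matrix Freedman inequality [14] states that a symmetric $p\times p$ martingale with increments bounded by $R_0$ and variation bounded by $v$ reaches norm $\eta$ with probability at most $2p\exp(-\eta^2/(2v+2R_0\eta/3))$. Here that is at most $2pe^{-\eta^2\Lambda/5}$. So with probability at least $0.9$, every run satisfies $\pm(\hat C-C)\preceq\eta(C+\nu I)$.

*Size.* Row $t$ increases $\ln\det(I+\hat C/\nu)$ in conditional expectation by
$$\pi_t\ln(1+\ell_t/\pi_t)\ge(\pi_t-2/n)/(3\Lambda).$$
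Consider the run with $\mu/2<\nu\le\mu$. Since $\mathbb E\hat C=C$, concavity bounds the expected final log-determinant by
$$\ln\det(I+C/\nu)\le k\ln(1+\lambda_1/\nu)+\tau/\nu=O(r\mathcal L).$$
With probability at least $0.9$, this run therefore keeps $O(\Lambda r\mathcal L)$ rows. Abandon any run that exceeds this cap, and use the smallest surviving $\nu$. That value is at most $\mu$. ∎

**Lemma 5.** *Let $E\succeq0$, and let $\tilde E$ be symmetric with $\pm(\tilde E-E)\preceq\alpha E+\zeta I$, where $0\le\alpha<1$. Let $\Pi_0$ and $\tilde\Pi$ project onto top-$k$ eigenspaces of $E$ and $\tilde E$. Then*
$$(1-\alpha)\operatorname{tr}E(I-\tilde\Pi)\le(1+\alpha)\operatorname{tr}E(I-\Pi_0)+2k\zeta .$$

*Proof.* Let $\Pi_1$ project onto the sum of the two ranges. Both $\Pi_1-\tilde\Pi$ and $\Pi_1-\Pi_0$ are projectors of rank at most $k$, and $\operatorname{tr}\tilde E(\Pi_1-\tilde\Pi)\le\operatorname{tr}\tilde E(\Pi_1-\Pi_0)$. Apply the hypothesis to each side. Then add the inequality $(1-\alpha)\operatorname{tr}E(I-\Pi_1)\le(1+\alpha)\operatorname{tr}E(I-\Pi_1)$. ∎

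**Proof of Theorem 3.** Assume the event of Lemma 4. Since $\lambda_{r+1}\le2\mu$, the $(r+1)$-st eigenvalue of $\hat C$ is at most $3.5\mu$. Let $y$ lie in the range of $\Pi_Q$ and $z$ in its kernel. Using $\hat C+\mu I\succeq\frac12(C+\mu I)$ and $y^\top\hat Cz=0$, we obtain
$$z^\top(C+\mu I)z\le9\mu\|z\|^2,\qquad|y^\top Cz|\le3\eta\sqrt\mu\,\|z\|\sqrt{y^\top(C+\mu I)y}. \tag{6}$$
Put $C'=\Pi_QC\Pi_Q+(I-\Pi_Q)C(I-\Pi_Q)$. The first bound in (6) and $\tau\ge1$ give $\|\tilde C-C'\|\le9\eta\mu$.

We claim that $\lambda_i(C)\le\lambda_i(C')+13\eta\mu$ for every $i$. Put $t=\lambda_i(C')$. The span of the eigenvectors of $C'$ with eigenvalue at most $t$ has codimension less than $i$ and is invariant under $\Pi_Q$. For a unit vector $y+z$ in this span, (6) gives
$$(y+z)^\top C(y+z)\le t\|y\|^2+\min\{t,8\mu\}\|z\|^2+6\eta\sqrt{\mu(t+\mu)}\,\|y\|\|z\| .$$
If $t\le17\mu$, this is at most $t+13\eta\mu$. Otherwise $t-8\mu\ge(t+\mu)/2$, and completing the square bounds it by $t+18\eta^2\mu\le t+9\eta\mu$. The Courant–Fischer theorem proves the claim.

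Since $\operatorname{tr}C'=\operatorname{tr}C$, the optimal residual of $C'$ is at most $(1+13\epsilon)\tau$. The output projector commutes with $\Pi_Q$, so it has the same residual on $C$ as on $C'$. Lemma 5 with $\alpha=0$ bounds this residual by $(1+31\epsilon)\tau$.

When $r=2k$, we may instead skip the correction and return the top eigenvectors of $\hat C$. Lemma 5 with $\alpha=2\epsilon$ and $\zeta=\epsilon\tau/k$ bounds their residual by $(1+12\epsilon)\tau$. This variant uses $\tilde O(sk/\epsilon^2)$ bits.

Let $r_*=(sk^2/\epsilon^2)^{1/3}$, which is at most $k/\epsilon$, so that $M=\min\{r_*^3/k,r_*^2\}$. If $r_*<2k$, use the variant. Otherwise take $r=\lfloor\min\{r_*,k/(2\epsilon)\}\rfloor$. In both cases the state has $\tilde O(M)$ bits. Running the algorithm with $\epsilon/32$ in place of $\epsilon$ completes the proof. ∎

**Proof of the upper bound in Theorem 2.** Take a successful run. Store its sample and the coordinates, in the basis $Q$, of those output vectors that lie in the range of $\Pi_Q$. The remaining output vectors can be taken to be the next eigenvectors of $\hat C$, which the sample determines. Rounding the coordinates to $O(\mathcal L)$ bits and orthonormalizing changes the residual by at most $\epsilon\le\epsilon\tau$.

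This encoding has $\tilde O(sk^2/(\epsilon^2r)+rk)$ bits. Put $r_\circ=\sqrt{sk}/\epsilon\le\sqrt2\,k/\epsilon$, so that $B=\min\{r_\circ^2,r_\circ k\}$. If $r_\circ<2k$, store only the sample of the uncorrected variant. Otherwise take $r=\lfloor\min\{r_\circ,k/(2\epsilon)\}\rfloor$. Rescaling $\epsilon$ as before gives $\tilde O(B)$ bits. ∎

## 4 Conclusion

For $2\le s\le k/\epsilon$, small $\epsilon$, and any fixed number of passes greater than one, the worst-case memory needed for a PCA mapping is $M$ up to logarithmic factors. This is less than $k^2/\epsilon^2$ whenever $s$ is well below $k/\epsilon$, and the loadings are available at the same cost. For $s\le2k$, the answer itself needs about $B$ bits, which can be polynomially fewer.

These bounds concern the state kept between rows. We have not optimized constants, running time or scratch space, and Algorithm 1 is not offered as a practical replacement for HPCA. We also do not expect the exponent $12$ to be tight. The exact rate at which polynomially many passes close the gap between $M$ and $B$ remains open.
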